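# Provable Catastrophic Overfitting of Minimal Nets Where Typical Nets Are Tempered

Claude

*Autonomous unpublished manuscript*

## Abstract

Harel et al. showed that the smallest binary threshold network interpolating $N$ noisy examples in dimension $d$, and a random interpolating network, both overfit in a tempered way when $N=\omega(d^2\log d)$. We determine how far this requirement can be lowered, and the answer differs for the two rules. For minimal nets the threshold is exactly of order $d^2$. Below it, the label can equal one input bit up to a vanishing fraction of flips, while every smallest interpolator of every depth has test error $1/2+o(1)$. Under independent label noise, the same failure occurs up to $N=d^2/\log^6 d$. Signed weights move the threshold to $d^{3/2}$, up to one logarithmic factor. In contrast, typical nets are tempered already when $N=\omega(d\log^2 d)$.

## 1 Introduction

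A learning rule that fits noisy labels exactly overfits in a *tempered* way if its test error is worse than optimal but clearly better than chance. It overfits *catastrophically* if it does no better than chance [2]. Harel, Hoza, Vardi, Evron, Srebro and Soudry [1] proved tempered overfitting for two rules on deep neural networks (NNs) with binary weights. One returns an interpolator with the fewest weights, and the other draws an interpolator at random. With independent label noise of rate $\varepsilon$, both have test error $2\varepsilon(1-\varepsilon)+o(1)$.

Both theorems assume $N=\omega(d^2\log d)$, although a small teacher network can be learned from $O(d)$ examples. The assumption pays for the first layer of a network that memorizes the noise. It is shown in [1] that *memorizing* a certain dataset takes $d^2$ weights. This leaves open whether *generalization* takes $d^2$ examples, since the additional weights might be harmless.

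We show that minimal nets do need that many examples, and that typical nets do not. A vanishing fraction of the sample can force a wide first layer, whose unused weights suffice to memorize all the other labels. Learning the teacher then saves nothing. We arrange that it costs strictly more, so no smallest interpolator learns it.

| Learning rule | Error can be $1/2$ when | Overfitting is tempered when |
|---|---|---|
| Minimal nets, binary weights | $N=o(d^2)$ | $N=\omega(d^2)$ |
| Minimal nets, bounded signed weights | $N=o(d^{3/2})$ | $N=\omega(d^{3/2}\log d)$, at low noise |
| Typical nets, binary weights | $N=o(d)$ | $N=\omega(d\log^2 d)$ |

**Table 1: Sample size thresholds for teachers of bounded size.** The first two entries of the last column follow from the constructions of [1]. The lower bound in the last row holds for every learning rule.

Our contributions are as follows.

- We prove that every min-size interpolator, of any depth, can overfit catastrophically whenever $d\le N=o(d^2)$. The teacher is $h^\star(\mathbf x)=x_1$, and the data meet the other assumptions of [1] (Section 4.1).
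- We prove the corresponding result for any finite set of integer weights when $N=o(d^{3/2})$. Hence the exponent $3/2$ proposed in [1] for ternary weights is also optimal (Section 4.1).
- We prove tempered overfitting of random interpolators with nearly linear sample size. On a single distribution, a typical net with more than $N^{3/2}$ weights is therefore tempered while every minimal net is at chance (Section 4.2).

## 2 Setting

**Notation.** Limits are taken as $d\to\infty$ with $N=N(d)$, and "w.h.p." means with probability $1-o(1)$. The logarithm $\log$ is in base 2, $H$ is the binary entropy, and $|\mathbf u|$ is the Hamming weight.

### 2.1 Model: Quantized threshold networks

**Definition 2.1** (Binary threshold networks [1]). A network has widths $\underline d=(d_1,\dots,d_L)$, with $d_0=d$ and $d_L=1$. Layer $l$ computes
$$\mathbf x\mapsto \mathbb I\{\boldsymbol\gamma\odot(\mathbf W\mathbf x)+\boldsymbol\beta>\mathbf 0\},$$
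with weights $\mathbf W\in\{0,1\}^{d_l\times d_{l-1}}$, scales $\boldsymbol\gamma\in\{-1,0,1\}^{d_l}$ and biases $\boldsymbol\beta\in\{-d_{l-1}+1,\dots,d_{l-1}\}^{d_l}$. The network has $w(\underline d)=\sum_l d_ld_{l-1}$ weights and $n(\underline d)=\sum_l d_l$ neurons.

Thus a non-constant neuron is $\mathbb I\{\mathbf w\cdot\mathbf x\ge\theta\}$ or its complement, for an integer $\theta$. We call $\mathbf w\cdot\mathbf x-\theta$ its *margin*.

For a fixed finite set of integers $\mathcal Q\supseteq\{0,1\}$, a *$\mathcal Q$-network* has weights in $\mathcal Q$ and arbitrary integer biases. We write $Q$ for the largest absolute value of an allowed weight. Networks are binary unless stated otherwise.

### 2.2 Data model: Flat inputs and a noisy teacher

The sample $S$ consists of $N$ independent draws from a distribution $\mathcal D$ on $\{0,1\}^d\times\{0,1\}$. A binary network $h^\star$ is the teacher, and $\varepsilon^\star=\mathbb P(Y\ne h^\star(X))$ is the noise level.

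We call $\mathcal D$ *flat* if $\max_{\mathbf x}\mathbb P(X=\mathbf x)=o(N^{-2})$. This is the assumption made in [1], and it implies that the training inputs are distinct w.h.p.

The noise is *independent of rate $\varepsilon$* if the label of every input is flipped with probability $\varepsilon$. It is *almost independent of rate $\varepsilon$* if this holds outside a set of inputs of probability $o(1)$. Define
$$\mathcal L_{\mathcal D}(h)=\mathbb P(h(X)\ne Y),\qquad \operatorname{err}(h)=\mathbb P(h(X)\ne h^\star(X)).$$
Under either kind of noise, $\mathcal L_{\mathcal D}(h)=\varepsilon+(1-2\varepsilon)\operatorname{err}(h)+o(1)$.

### 2.3 Learning problem: Two ways to interpolate

An *interpolator* is a network that fits all of $S$. It is *min-size* at depth $L$ if it minimizes $w(\underline d)$ among interpolators of depth $L$. A *random interpolator* of widths $\underline d$ has uniformly random parameters, conditioned on fitting $S$.

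## 3 Forcing the smallest interpolator to ignore the teacher

All our lower bounds use one construction. The sample consists of a few *anchors*, which constrain the first layer, and many *bulk points*, which determine the test error. Assume $d\le N\le d^2$.

**Definition 3.1** (Gadget). A gadget has integer parameters $a,K,d'$ and a real parameter $m$ satisfying
$$a\to\infty,\quad a\le\log^3d,\quad \frac{4000aN}{d}\le K\le \frac{N\log^4 d}{d},\quad d'\le \frac d2,\quad \log^2d\le m=o(N/K).$$
For each *group* $j\in[K]$, it specifies a distribution $\mathcal A_j$ on $\{0,1\}^{d'}\times\{0,1\}$, with all atoms uniformly $o(N^{-2})$, and a distribution $\nu_j$ on $\{0,1\}^{d'}$.

Let $M=\lfloor d/(32a)\rfloor$. A *random key* $\mathbf z\in\{0,1\}^{8aM}$ consists of $8a$ tables of $M$ cells. Each table has a single one, in an independent uniform cell.

Write an input as $\mathbf x=(t,\mathbf u,\mathbf c,\mathbf z)$, with blocks of $1$, $d'$, $4a$ and $8aM$ bits, padded with zeros to length $d$. The teacher is $h^\star(\mathbf x)=t=x_1$. To sample from $\mathcal D$, draw a uniform group $j$ and then one of the following.

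- With probability $mK/N$, draw an **anchor**: $(\mathbf u,y)\sim\mathcal A_j$, with $t=0$, $\mathbf c=\mathbf 1$ and $\mathbf z=\mathbf 0$.
- Otherwise, draw a **bulk point**: set $\mathbf c=\mathbf 0$, and independently draw $\mathbf u\sim\nu_j$, a fair bit $t$ and a random key $\mathbf z$. Its label is $t\oplus\mathrm{Ber}(\varepsilon)$.

This distribution is flat, and its noise is almost independent of rate $\varepsilon$. The noise is independent if the anchor labels are $\mathrm{Ber}(\varepsilon)$ independently of $\mathbf u$. By Chernoff's bound, w.h.p.
$$\text{every group has between } m/2 \text{ and } 2m \text{ anchors, and at most } 2N/K\le M/60 \text{ bulk points.}\tag{1}$$

**Definition 3.2** (Rigid gadget). A gadget is *rigid* if, for some $\eta=o(1)$, the following hold w.h.p. Here networks take only $\mathbf u$ as input and have any depth $L\ge2$, and $\mu_i(\mathbf u)$ is the margin of first-layer neuron $i$.

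- **(R1)** Every network fitting the anchors has at least $K$ non-constant first-layer neurons.
- **(R2)** If such a network has widths $(K,1,\dots,1)$, then for every $j$ and all integers $\xi_1,\dots,\xi_K\in[-13Qa,13Qa]$,
$$\mathbb P_{\mathbf u\sim\nu_j}\big(\mu_i(\mathbf u)=\xi_i\text{ for some } i\big)\le\eta .$$
- **(R3)** Some binary network of widths $(K,1)$ fits the anchors and has the following property. At each bulk training point of each group $j$, we have $|\mu_j|<2a$ and $|\mu_i|>4a$ for $i\ne j$, and toggling neuron $j$ toggles the output.

**Theorem 3.3** (Rigidity implies chance-level error). *For a rigid gadget, w.h.p. the following holds for all $L\ge2$ at once. Every min-size depth-$L$ interpolator $h$ has widths $(K,1,\dots,1)$ and satisfies*
$$|\operatorname{err}(h)-1/2|\le Q\eta+mK/N=o(1).$$

**Proof idea.** Neuron $j$ of the network in (R3) can store all bulk labels of group $j$ in its weights on $\mathbf z$. So $K$ first-layer neurons suffice, and by (R1) they are necessary. By (R2), their margins are almost never close enough to zero for the bit $t$ to matter.

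If we ask for only one bad minimizer, (R1) suffices, and the error can be much worse than chance.

**Lemma 3.4** (Reprogramming a minimal net). *Suppose a gadget satisfies (R1) w.h.p., $aK+d'=o(d)$, and its anchor labels are $\mathrm{Ber}(\varepsilon)$ independently of $\mathbf u$. Then there is a flat distribution, with teacher $x_1$ and independent noise of rate $\varepsilon$, on which the following holds w.h.p. For every $L\ge2$, some min-size depth-$L$ interpolator has $\operatorname{err}(h)=1-o(1)$.*

Appendix A proves both statements.

## 4 Sample size thresholds for min-size and random interpolators

### 4.1 Min-size interpolators

In the next three theorems the teacher is $h^\star(\mathbf x)=x_1$, and each conclusion holds w.h.p. for all depths $L\ge2$ simultaneously. Optimizing over the depth therefore does not help.

**Theorem 4.1** (Catastrophic overfitting under independent noise). *Fix $\varepsilon\in(0,1/2)$ and let $d\le N\le d^2/\log^6d$. There is a flat distribution with independent noise of rate $\varepsilon$ on which every min-size interpolator has $\mathcal L_{\mathcal D}(h)=1/2+o(1)$.*

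**Theorem 4.2** (Catastrophic overfitting up to $d^2$). *Let $d\le N=o(d^2)$.*

- ***(a) Every minimizer.*** *For each fixed $\varepsilon\in[0,1/2)$, there is a flat distribution with almost independent noise of rate $\varepsilon$ on which every min-size interpolator has $\mathcal L_{\mathcal D}(h)=1/2+o(1)$.*
- ***(b) The worst minimizer.*** *For each fixed $\varepsilon\in(0,1/2)$, there is a flat distribution with independent noise of rate $\varepsilon$ on which some min-size interpolator has $\mathcal L_{\mathcal D}(h)=1-\varepsilon-o(1)$.*

Theorem 4.2 of [1] covers every choice of minimizer. Hence neither of its guarantees, for arbitrary or for independent noise, extends to any $N$ in this range. Taking $\varepsilon=0$ in part (a) gives chance-level error at a vanishing noise level.

These two theorems use the fact that a binary neuron's margin is monotone. Signed weights lower the threshold, but it remains polynomially larger than $d$.

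**Theorem 4.3** (Signed weights). *Fix a finite set of integers $\mathcal Q\supseteq\{0,1\}$. Both parts of Theorem 4.2 hold for min-size $\mathcal Q$-networks whenever $d\le N=o(d^{3/2})$.*

The matching upper bounds follow from Appendix E and Remark 4.5 of [1]. We state them in the form needed here.

**Proposition 4.4** (Above the thresholds). *Let $\mathcal D$ be flat, with a teacher of bounded size and depth $L^\star$. Fix $L\ge\max\{L^\star,16\}+2$, and let $h$ be any choice of min-size depth-$L$ interpolator.*

- *For binary networks and $N=\omega(d^2)$, w.h.p.*
$$\mathcal L_{\mathcal D}(h)\le 1-2^{-H(\varepsilon^\star)}+o(1),\quad\text{and under independent noise}\quad \mathcal L_{\mathcal D}(h)=2\varepsilon^\star(1-\varepsilon^\star)+o(1).\tag{2}$$
- *For $\mathcal Q\supseteq\{-1,0,1\}$ and $N=\omega(d^{3/2}\log d)$, w.h.p. $\mathcal L_{\mathcal D}(h)\le 1-|\mathcal Q|^{-H(\varepsilon^\star)}+o(1)$.*

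### 4.2 Random interpolators

For typical nets, the quadratic requirement can be removed.

**Theorem 4.5** (Tempered overfitting with nearly linear sample size). *There is an absolute constant $c$ with the following property. Let $\mathcal D$ be flat, with a teacher of fixed depth $L^\star$ and $n^\star\le N^{1/5}$ neurons. Fix $L\ge\max\{L^\star,17\}+2$, and suppose that*
$$d_1\ge n^\star+c\,d\log N,\qquad d_l\ge N^{3/4}\log^cN\ \ (2\le l<L),\qquad \big(n(\underline d)+n^\star d\big)\log N=o(N).$$
*Then a random interpolator $h$ of widths $\underline d$ satisfies (2), w.h.p. over $S$ and $h$.*

For a teacher of bounded size, such widths exist whenever $N=\omega(d\log^2d)$. Applying this to the distribution of Theorem 4.1 separates the two rules.

**Corollary 4.6** (Typical nets beat minimal nets). *Fix $\varepsilon\in(0,1/2)$ and $L\ge19$, and let $d\log^3d\le N\le d^2/\log^6d$. There is a flat distribution, with teacher $x_1$ and independent noise of rate $\varepsilon$, on which w.h.p.:*

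- *every min-size depth-$L$ interpolator has test error $1/2+o(1)$;*
- *a random depth-$L$ interpolator with widths as in Theorem 4.5 has test error $2\varepsilon(1-\varepsilon)+o(1)$.*

**Remark 4.7** (A linear sample size is necessary). Let the first half of the input be a random unit vector, and let the second half be uniform. Let the teacher be the OR of a random subset of the first half. If $N=o(d)$, a test point almost always has an unseen unit vector. Every learning rule then has expected error $1/2-o(1)$, averaged over teachers.

### 4.3 Discussion

**Proof idea.** For Theorem 4.1, the groups occupy consecutive subcubes along a monotone chain, so each group needs its own neuron. To fit its noisy anchors, that neuron must use many coordinates of its subcube. The fluctuations of these coordinates drown the teacher bit, and the neuron is far from its threshold on every other subcube.

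Flatness costs about $\log d$ coordinates per subcube. Theorem 4.2 avoids this loss by letting many neurons share those coordinates. Theorem 4.3 replaces monotonicity with anti-concentration: a neuron with many nonzero weights rarely separates two nearby points. Appendix B contains these proofs.

The two rules differ in what they pay for. A minimal net pays $d$ weights for each first-layer neuron, whatever its weights are. A typical net pays only for parameters that must take particular values. Three layers with random weights and tuned biases compress the sample injectively to about $d^{1/4}$ coordinates, after which the quadratic term of [1] is negligible. Appendix C contains this argument.

## 5 Related work

**Tempered and catastrophic overfitting.** The taxonomy is due to Mallinar et al. [2]. Manoj and Srebro [3] proved tempered overfitting for shortest programs, and Harel et al. [1] did so for minimal and typical nets. Lower bounds for description-length and Bayesian rules appear in [5, 6, 7]. Those constructions may choose the prior, whereas ours must work for the fixed complexity measure $w(\underline d)$. Overfitting of norm-minimizing shallow ReLU networks is studied in [8, 9]. We know of no earlier result showing that a superlinear dependence on $d$ is needed for generalization in the model of [1].

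**Memorization.** The closest result is Proposition E.2 of [1], where alternating labels on a chain of $d+1$ points force $d$ first-layer neurons. We borrow its monotonicity argument. That proposition does not address test error, and a flat distribution gives any fixed $d+1$ points too little mass to be sampled.

First-layer lower bounds from separating pairs of points go back at least to Baum [10], and Rajput et al. [11] obtained such bounds from clusters of nearby points. Our signed gadget uses this idea, together with the square-root phenomenon behind O'Neil's bound on slicing the cube [12]. We additionally need the exact optimal width and the structure of every network attaining it.

Our storage lemma is a variant of the expander-based bit vectors of Buhrman et al. [14]. Choosing binary weights by a majority vote is a classical device (see [15]).

**Random interpolators.** Buzaglo et al. [4] bounded the prior probability of interpolation by embedding a narrow network and switching off the other neurons. We use this method, as does [1]. Injective random threshold layers appear in [1, 11], and the power of tuning only scales or biases is studied in [16, 17]. Theorem 4.5 uses the fact that the weights of such layers cost essentially no prior probability.

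## 6 Limitations and future work

Our distributions are worst-case and depend on $N$. The lower bounds concern exact minimization of the fully connected weight count, which is the rule studied in [1]. They do not cover minimizing the number of nonzero weights.

For *every* minimizer under *exactly* independent noise, Theorem 4.1 stops a factor $\log^6d$ short of the threshold, and we have no analogue for signed weights. One logarithmic factor remains in the signed threshold, and two remain for typical nets. It would also be interesting to know whether Theorem 4.5 holds at much smaller depth.

## A Using the spare weights (proofs for Section 3)

**Lemma A.1** (Storing labels in one neuron). *Let $\mathbf z_1,\dots,\mathbf z_n$ be independent random keys, with $n\le M/60$. With probability $1-d^{-\omega(1)}$, for all bits $\sigma_1,\dots,\sigma_n$ there is a binary vector $\mathbf v$ such that*
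$$\mathbf v\cdot\mathbf z_r\ge6a\ \text{ if }\sigma_r=1,\qquad \mathbf v\cdot\mathbf z_r\le2a\ \text{ if }\sigma_r=0 .$$

*Proof.* Fix $q\ge1$ of the keys and reveal their $8aq$ cells one at a time. Each repeats an earlier cell with conditional probability at most $q/M$. So at least $aq$ repeats occur with probability at most
$$\binom{8aq}{aq}(q/M)^{aq}\le(8eq/M)^{aq}.$$
Since $8e^2n\le M$, we have $\binom nq\le (M/(8eq))^q$, and $(8eq/M)^q$ decreases in $q$ for $q\le n$. The union bound over all nonempty sets of keys therefore gives failure probability at most $n(8e/M)^{a-1}=d^{-\omega(1)}$.

Outside this event, any $q$ keys have at least $8aq-2aq=6aq$ cells that are used exactly once. One of these keys thus has $6a$ cells shared with none of the others. By induction on $q$, choose $\mathbf v$ for the other keys. Then overwrite those $6a$ cells with the bit of the remaining key. ∎

By (1) and a union bound, w.h.p. the conclusion holds for the bulk keys of every group.

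**Proof of Theorem 3.3.** *The minimal widths.* Extend the network of (R3) to the full input. Give neuron $i$ weight $0$ on $t$, weights $\mathbf 1$ on $\mathbf c$ and weights $\mathbf v_i$ on $\mathbf z$, and raise its threshold by $4a$. The threshold stays in $[1,d]$, and the margins on anchors do not change.

On a bulk point of group $j$, the margin of neuron $i$ is
$$\mu_i(\mathbf u)+(\mathbf v_i\cdot\mathbf z-4a).$$
The last term lies in $[-4a,4a]$, so the neurons $i\ne j$ keep their values. By Lemma A.1, we can choose $\mathbf v_j$ to make this term at least $2a$ or at most $-2a$, as desired, at each bulk training point of group $j$. This controls neuron $j$, and hence the output.

Appending identity neurons gives an interpolator of widths $(K,1,\dots,1)$ at every depth $L\ge2$. Conversely, fixing $(t,\mathbf c,\mathbf z)=(0,\mathbf 1,\mathbf 0)$ in any interpolator gives a network on $\mathbf u$ that fits the anchors. So $d_1\ge K$ by (R1). Since $w(\underline d)$ is strictly increasing in each width, every min-size interpolator $h$ has widths $(K,1,\dots,1)$.

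*The error.* Let $\mu_i$ be the margins of this restriction of $h$. On bulk inputs, neuron $i$ of $h$ has margin
$$\mu_i(\mathbf u)+\zeta_i(\mathbf z)+w_{i1}t,\qquad |\zeta_i(\mathbf z)|\le12Qa,\quad |w_{i1}|\le Q.$$
Fix $j$ and $\mathbf z$. Flipping $t$ can change neuron $i$ only if $\mu_i(\mathbf u)$ equals one of at most $Q$ specified integers in $[-13Qa,13Qa]$. By $Q$ applications of (R2), flipping $t$ changes the first layer with probability at most $Q\eta$.

When the first layer does not change, $h$ is wrong for exactly one value of $t$. Since $t$ is an independent fair bit and anchors have total mass $mK/N$, the bound follows. ∎

**Proof of Lemma 3.4.** Use inputs $(t,\mathbf u,\mathbf c,\mathbf r,\mathbf s,\mathbf z)$. Here $\mathbf c$ has $Qd'+9a$ bits, $\mathbf r$ has $Qd'$ bits, and $\mathbf s$ has $K$ rows of $9a$ bits. These fit in $d$ coordinates. Draw groups and types as in Section 3, with the following changes.

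- An anchor has $(\mathbf u,y)\sim\mathcal A_j$ and $\mathbf c=\mathbf 1$.
- A bulk point of group $j$ has $t=j\bmod2$, $\mathbf r=\mathbf 1$, ones in row $j$ of $\mathbf s$, and a random key. Its label is $t\oplus\mathrm{Ber}(\varepsilon)$.

All other bits are zero. The distribution is flat, and its noise is independent.

Take a min-size depth-$L$ network on $\mathbf u$ that fits the anchors. One exists w.h.p., because the anchors are distinct and every Boolean function is an integer combination of monotone conjunctions. Such a combination is computed at depth two by repeating and complementing neurons.

Let $F$ be the function that the later layers apply to the first layer. By minimality, no first-layer neuron is constant and $F$ depends on each of its arguments. Otherwise we could fix a neuron's value, absorb it into the next biases, and delete the neuron. Consequently the first-layer thresholds satisfy $|\theta_i|\le Qd'$. Also, for each $j\le K\le d_1$, there is a setting $P_j$ of the other first-layer neurons under which neuron $j$ toggles $F$.

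Write $\theta_i=\theta_i^+-\theta_i^-$ in positive and negative parts. Keep the weights of neuron $i$ on $\mathbf u$, set its threshold to $9a+\theta_i^+$, and give it:

- $9a+\theta_i^-$ unit weights on $\mathbf c$, and $\theta_i^+$ unit weights on $\mathbf r$;
- $A_{ij}$ unit weights on row $j$ of $\mathbf s$, for each $j$;
- binary weights $\mathbf v_i$ on $\mathbf z$, and zero weights elsewhere.

Margins on anchors do not change. On a bulk point of group $j$, the margin is $A_{ij}-9a+\mathbf v_i\cdot\mathbf z$. For $i\ne j$, the choice $A_{ij}=9a$ makes this nonnegative for every key, and $A_{ij}=0$ makes it negative for every key. We use these choices to realize $P_j$. Take $A_{jj}=5a$, so that neuron $j$ has margin $\mathbf v_j\cdot\mathbf z-4a$.

Lemma A.1 now lets us fit all bulk labels. The resulting interpolator is min-size, because every interpolator restricts to a network on $\mathbf u$ of the same widths that fits the anchors, provided we charge each first-layer neuron $d$ weights. We use this charge, $d_0=d$, in the choice of the min-size network above. The deletion argument is unaffected.

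Finally, the training keys of group $j$ occupy at most a $1/60$ fraction of each table. Set all the other entries of $\mathbf v_j$ to the value that drives the output to $1-t$. A fresh key meets at most $2a$ occupied cells with probability $1-e^{-\Omega(a)}$, and the network then disagrees with the teacher. ∎

## B Three gadgets (proofs of Theorems 4.1–4.3)

### B.1 Monotone chains

Split the coordinates into consecutive blocks $\mathbf u^1,\mathbf u^2,\dots$. *Level $j$* is the subcube on which earlier blocks are all ones, later blocks are all zeros, and $\mathbf u^j$ is free. Every point of level $j$ lies coordinatewise below every point of level $j+1$. Since binary margins are monotone, we obtain the following.

**(C)** A binary neuron is non-constant on at most one level. On higher levels, its margin is at least its margin at the top point of that level. On lower levels, it is at most its margin at the bottom point.

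We also use the *alternating readout*. If neurons $g_1,\dots,g_K$ satisfy $g_i=1$ for $i<j$ and $g_i=0$ for $i>j$, then
$$g_1-g_2+g_3-\cdots=g_j\oplus\mathbb I\{j\text{ even}\}.$$
One binary output neuron computes this bit: complement the even neurons, and use unit weights with threshold $\lfloor K/2\rfloor+1$.

### B.2 Proof of Theorem 4.1

Let $\lambda=\log d$ and set
$$a=\lceil\lambda^{2.3}\rceil,\qquad m=\lambda^{2.4},\qquad b=\lceil\lambda^{3.5}\rceil,\qquad K=\lceil4000aN/d\rceil .$$
Use a chain of $K$ blocks of $b$ bits, so that $d'=Kb=O(d\lambda^{-0.2})$. Under both $\mathcal A_j$ and $\nu_j$, the vector $\mathbf u$ is uniform on level $j$. Anchor labels are independent $\mathrm{Ber}(\varepsilon)$ bits. By Theorem 3.3, it suffices to prove rigidity.

Condition on the group and type of each training point, subject to (1). Each failure probability below is $d^{-\omega(1)}$, so we may take union bounds over groups and training points. Every group has the following two properties.

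1. Both labels occur among its anchors. Within each label class, every coordinate of $\mathbf u^j$ has average in $[1/4,3/4]$. Indeed, by Chernoff's bound each class has $\Omega(m)$ members, and the inputs are independent of the labels.
2. No neuron on $\mathbf u^j$ with at most $60a$ nonzero weights fits its anchors. Indeed, there are $2^{O(a\log b)}=2^{o(m)}$ such neurons, and each fits with probability at most $(1-\varepsilon)^{m/2}$.

*(R1).* Each level contains anchors of both labels, so it needs a neuron that is non-constant on it. By (C), these $K$ neurons are distinct.

*(R2).* If $d_1=K$, exactly one neuron is non-constant on level $j$. Number it $j$. On that level its margin is $\mathbf v\cdot\mathbf u^j-\tau$, and it must separate the two label classes exactly. Property 2 gives $|\mathbf v|>60a$. Averaging the margin over each class and using property 1 gives
$$|\mathbf v|/4<\tau\le3|\mathbf v|/4.$$
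By (C), the margin has absolute value at least $15a$ on every other level. On level $j$ it is a shifted $\mathrm{Bin}(|\mathbf v|,1/2)$ variable, whose atoms are at most $|\mathbf v|^{-1/2}$. So (R2) holds with $\eta=a^{-1/2}$.

*(R3).* Let group $j$ have $m_j\le 2m$ anchors, with free blocks $\mathbf u_r\in\{0,1\}^b$ and targets $\sigma_r=y_r\oplus\mathbb I\{j\text{ even}\}$. Put $\chi_{ri}=1$ if $u_{ri}=\sigma_r$, and $\chi_{ri}=-1$ otherwise. These are independent fair signs. Choose $v_i=\mathbb I\{\sum_r\chi_{ri}>0\}$.

For fixed $r$, the $b$ variables $v_i\chi_{ri}$ are independent and lie in $[-1,1]$. By symmetry their mean is
$$\frac1{m_j}\,\mathbb E\Big(\sum_{r'}\chi_{r'i}\Big)_+=\Omega(m^{-1/2}).$$
Hoeffding's inequality gives $\sum_iv_i\chi_{ri}>0$ except with probability $e^{-\Omega(b/m)}=e^{-\Omega(\lambda^{1.1})}$. This inequality says that $\mathbf v\cdot\mathbf u_r>|\mathbf v|/2$ if $\sigma_r=1$, and $\mathbf v\cdot\mathbf u_r<|\mathbf v|/2$ if $\sigma_r=0$.

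Hence $g_j=\mathbb I\{\mathbf v\cdot\mathbf u^j\ge\lceil|\mathbf v|/2\rceil\}$ outputs the targets, and the alternating readout fits all anchors. The proof of (R2) shows that margins on other levels exceed $4a$ in absolute value. At a bulk point of group $j$, Hoeffding's inequality gives $|\mu_j|<2a$ except with probability $2e^{-2a^2/b}=e^{-\Omega(\lambda^{1.1})}$. Toggling $g_j$ there toggles the readout. ∎

### B.3 Proof of Theorem 4.2

Choose $a\to\infty$ with $a\le\sqrt{\log d}$ and $a^2N=o(d^2)$. Set $m=\sqrt d$ and $p=\lceil5\log d\rceil$. In each part we choose an integer $k\le\log d$, and let $K$ be the least multiple of $k$ that is at least $4000aN/d$.

**Part (a).** Set $b=28a+1$ and $k=\lfloor(\log d)/b\rfloor$. Use a chain of $K/k$ large blocks, whose levels we call *floors*. Each large block consists of $p$ *padding* bits and an inner chain of $k$ blocks of $b$ bits. Thus $d'=O(Kb)=o(d)$. Number the inner blocks $1,\dots,K$ in order.

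A point of group $j$ lies on the floor containing block $j$. It has uniform padding, and lies on the level of the inner chain where $\mathbf u^j$ is free.

- Under $\mathcal A_j$, the block $\mathbf u^j$ is uniform and $y=\mathrm{MAJ}(\mathbf u^j)\oplus\mathbb I\{j\text{ even}\}$.
- Under $\nu_j$, the block $\mathbf u^j$ is a run of ones followed by zeros, with $|\mathbf u^j|$ uniform on $\{14a+1,\dots,15a\}$.

The atoms of $\mathcal A_j$ are at most $2^{-p}\le d^{-5}$. We verify rigidity.

*(R1).* A floor has $O(\log d)$ free coordinates, and $k=o(\log d)$. So the functions on a floor that are determined by at most $k$ neurons number at most
$$2^{2^k+O(k\log d)}=2^{d^{o(1)}}.$$
Given their number, the anchors of a floor are independent draws from the uniform mixture of its distributions $\mathcal A_j$. There are at least $\sqrt d/2$ of them w.h.p. A function with error above $d^{-1/4}$ under this mixture fits them with probability at most $e^{-d^{1/4}/2}$. By a union bound, w.h.p. on every floor, every function of at most $k$ neurons that fits the anchors has error at most $d^{-1/4}$.

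Consider a network that fits the anchors and has at most $k$ first-layer neurons that are non-constant on some floor. Call a padding *good* if the network is correct on all $k2^b$ possible anchors of this floor with that padding. By Markov's inequality, the fraction of bad paddings is at most $k2^bd^{-1/4}=o(1)$.

Fix a good padding and apply (C) to the inner chain. Each of its $k$ levels needs its own neuron. So every floor has at least $k$ non-constant neurons. Applying (C) to the floors gives (R1).

*(R2).* If $d_1=K$, each floor has exactly $k$ non-constant neurons. Given a good padding, exactly one of them is non-constant on inner level $j$, and it computes majority there, up to complementation. Majority depends on every coordinate, so the margin on that level must be exactly
$$|\mathbf u^j|-14a-1.$$
This ranges from $-14a-1$ to $14a$. By (C), the margin has absolute value at least $14a$ on the other inner levels with this padding, and everywhere on the other floors.

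Every floor has a good padding, so this description covers all $K$ neurons. Now draw $\mathbf u\sim\nu_j$ and condition on a good padding. One margin is uniform on $\{0,\dots,a-1\}$, and all the others lie outside $[-13a,13a]$. This gives (R2) with $\eta=1/a+k2^bd^{-1/4}$.

*(R3).* Take $g_j=\mathrm{MAJ}(\mathbf u^j)$ with the alternating readout. On bulk points of group $j$, we have $0\le\mu_j<a$ and $|\mu_i|\ge14a$ for $i\ne j$. Theorem 3.3 now proves part (a).

**Part (b).** Set $k=\lfloor\frac14\log d\rfloor$ and use a chain of $K/k$ blocks of $p$ bits. Assign $k$ groups to each level. Their anchors are uniform on that level, with independent $\mathrm{Ber}(\varepsilon)$ labels. Then $d'=O(K)$ and $aK=o(d)$.

On one level, there are $2^{2^k+O(kp)}=2^{O(d^{1/4})}$ functions of at most $k$ neurons. Each fits the anchors with probability at most $(1-\varepsilon)^{\sqrt d/2}$. So w.h.p. every level needs more than $k$ non-constant neurons. By (C), this gives (R1), and Lemma 3.4 applies. ∎

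### B.4 Proof of Theorem 4.3

We use the Erdős–Littlewood–Offord inequality [13]: a linear combination of $n$ independent fair bits with nonzero coefficients takes any given value with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$.

**The gadget.** Choose $a\to\infty$ with $a\le\log d$ and $a^2N=o(d^{3/2})$. Let $\rho=1/2$ in part (a) and $\rho=\varepsilon$ in part (b). For a large constant $C=C(\mathcal Q)$, set
$$b=\lfloor\sqrt d\rfloor,\qquad K=\lceil4000aN/d\rceil,\qquad R=\lceil Cb(K+\log^2d)\rceil,\qquad m=40R/\rho .$$
Then $aK=o(b)$ and $m=o(N/K)$. The vector $\mathbf u$ has $K$ blocks of $b$ bits, so $d'=o(d)$.

For each group $j$, draw $2R$ independent *backgrounds*, each a uniform assignment to all blocks other than $j$. We prove the required properties w.h.p. over the backgrounds and the sample together. By averaging, they then hold w.h.p. for some fixed choice of backgrounds.

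- Under $\mathcal A_j$, choose one of these backgrounds uniformly, and independently draw $y\sim\mathrm{Ber}(\rho)$. The block $\mathbf u^j$ is uniform of Hamming weight $8+y$ in part (a), and of weight $8$ in part (b).
- Under $\nu_j$, all blocks other than $j$ are all ones. The block $\mathbf u^j$ has fair bits on a random set of $a$ coordinates and zeros elsewhere.

The atoms of $\mathcal A_j$ are $O(b^{-8})=o(N^{-2})$.

**Step 1: Pairs.** In a group, any $R$ of the $4R$ combinations of background and label have total probability at least $\rho/2$. Given (1), the probability that some $R$ combinations are all unsampled is at most $2^{4R}e^{-10R}$. So w.h.p. every group has $R$ backgrounds sampled with both labels.

For each of these backgrounds, pair the first anchor $\mathbf u$ of label $0$ with the first anchor $\mathbf u'$ of label $1$. Condition on the group, type, background index and label of each anchor. The $KR$ pairs are then independent. Each has a uniform common background and two independent sparse blocks. A network fitting the anchors must separate every pair with some first-layer neuron.

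**Step 2: Heavy neurons.** Let a neuron have $T_j$ nonzero weights in block $j$, and put $T=\sum_jT_j$. Its *home* is a block maximizing $T_j$. Call it *heavy* if it has more than $n_0=(300Q)^2$ nonzero weights outside its home, and *light* otherwise.

To separate a pair of group $j$, the neuron needs a nonzero weight on one of the at most $17$ active coordinates in block $j$. Given those coordinates, the background must contribute one of at most $17Q$ specified values to its margin. So a heavy neuron separates the pair with probability at most
$$\min\Big\{1,\frac{17T_j}{b}\Big\}\cdot\frac{17Q}{\sqrt{T-T_j}} .$$
This is below $1/16$ at the home block. For every other block $T-T_j\ge T/2$, so these probabilities sum over the other groups to $O(\sqrt T/b)=O(\sqrt{K/b})=o(1)$.

A heavy neuron therefore separates at most $R/8$ pairs in expectation. By Chernoff's bound, it separates more than $R/4$ with probability at most $e^{-R/24}$. There are $2^{O(Kb)}$ distinct neurons. For large $C$, w.h.p. *every heavy neuron separates at most $R/4$ pairs in total*.

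**Step 3: Light neurons.** Since $R/b\ge\log^2d$, Chernoff's bound gives the following w.h.p., uniformly over groups and coordinates. Among the pairs of group $j$, each coordinate of block $j$ is active in $(8+o(1))R/b$ members of label $0$. It is active in $(9+o(1))R/b$ members of label $1$ in part (a), and in $(8+o(1))R/b$ of them in part (b).

A light neuron thus separates at most $18n_0R/b$ pairs outside its home group. Since $K=o(b)$, *any $K$ light neurons together separate $o(R)$ pairs outside their respective homes*.

**Step 4: (R1).** Suppose a network fits the anchors with at most $K$ non-constant first-layer neurons. Let $\ell$ be the number of groups that are home to no light one. At most $\ell$ of these neurons are then heavy. Counting the pairs of those $\ell$ groups gives
$$\ell R\le \ell R/4+o(R),$$
so $\ell=0$. Thus there are exactly $K$ such neurons, all light, with one at home in each group. This proves (R1), and Lemma 3.4 gives part (b). The remaining steps concern part (a).

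**Step 5: (R2).** Let the widths be $(K,1,\dots,1)$. Let the neuron at home in group $j$ have margin $\mathbf w\cdot\mathbf u-\theta$. By Step 3, it is the only neuron separating all but $o(R)$ pairs of group $j$.

The second layer has a single neuron, so the output is either nondecreasing or nonincreasing in each first-layer value. Hence $\mathbf w\cdot(\mathbf u'-\mathbf u)$ is a nonzero integer of the same sign on all those pairs. On the remaining pairs its absolute value is at most $17Q$. Summing over the group and using the coordinate counts of Step 3,
$$(1-o(1))R\le\Big|\sum_{\text{pairs}}\mathbf w\cdot(\mathbf u'-\mathbf u)\Big|\le\frac Rb\Big(\Big|\sum_{i\in\text{block }j}w_i\Big|+o(b)\Big).$$
So the weights in block $j$ have a sum of absolute value at least $(1-o(1))b$.

The neuron is light and separates a pair of group $j$, so $|\theta|\le Q(n_0+9)$. Under $\nu_{j'}$ with $j'\ne j$, block $j$ is all ones. The margin then has absolute value at least $b/2>13Qa$.

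Block $j$ also contains at least $b/(2Q)$ nonzero weights. Under $\nu_j$, the random set of $a$ coordinates contains at least $a/(4Q)$ of them with probability $1-o(1)$, by Chebyshev's inequality. The Erdős–Littlewood–Offord inequality then bounds every atom of the margin by $o(1)$. This proves (R2).

**Step 6: (R3).** Take the AND of the neurons $g_j=\mathbb I\{|\mathbf u^j|\ge9\}$. W.h.p. every block of every background has at least nine ones, so this network fits the anchors. On a bulk point of group $j$, we have $-9\le\mu_j\le a-9$ and $\mu_i=b-9>4a$ for $i\ne j$, and the output equals $g_j$. Theorem 3.3 gives part (a). ∎

## C Generalization results (proofs of Theorem 4.5 and Proposition 4.4)

### C.1 Preliminaries

Let $\hat\varepsilon$ be the fraction of training labels that differ from the teacher. W.h.p. $H(\hat\varepsilon)=H(\varepsilon^\star)+o(1)$. We use three results of [1].

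- **Memorization** (Theorem 3.1). Any labeling of $N$ distinct points of $\{0,1\}^D$ with $\hat\varepsilon N$ ones is computed by a depth-14 binary network with at most $NH(\hat\varepsilon)+N^{3/4}\operatorname{polylog}N+O(D^2\log N)$ weights. Its width is at most $N^{3/4}\operatorname{polylog}N+O(D\log N)$.
- **XOR** (Lemma 3.3). The XOR of two networks is computed by running them side by side, prolonging the shorter one with identity neurons, and adding layers of widths $2$ and $1$.
- **Sign matrices** (Lemma E.1). For any $N$ points of $\{0,1\}^d$, there is a matrix $\mathbf W\in\{\pm1\}^{D\times d}$ with $D=O(\sqrt d\log N)$ such that $\mathbf x\mapsto\mathbb I\{\mathbf W\mathbf x>\mathbf 0\}$ is injective on them.

At fixed depth, taking the XOR of the teacher with a network of width $B$ adds $O(n^\star(d+n^\star+B))$ weights to that network. This count includes the zero weights between the two parts.

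The next lemma is a high-probability form of the information bounds in [1, 3].

**Lemma C.1.** *Let $\mathcal P$ be a distribution on hypotheses that does not depend on $S$, and let a rule draw $h\sim\mathcal P_S$. Suppose that w.h.p. $\mathcal P_S$ is supported on interpolators and $\mathcal P_S\le2^{\kappa N+o(N)}\mathcal P$ pointwise. Then w.h.p. $\mathcal L_{\mathcal D}(h)\le1-2^{-\kappa}+o(1)$. If the noise is independent and $\kappa=H(\varepsilon^\star)$, then w.h.p. $\operatorname{err}(h)=\varepsilon^\star+o(1)$.*

*Proof.* Choose $\delta\to0$ with $\delta N\to\infty$ so that the following event $E$ holds w.h.p.: the assumption holds with factor $2^{(\kappa+\delta)N}$, and $|H(\hat\varepsilon)-H(\varepsilon^\star)|\le\delta$. For any set $\mathcal B$ of pairs $(S,h)$,
$$\mathbb P\big(E,\ (S,h)\in\mathcal B\big)\le2^{(\kappa+\delta)N}\max_{g}\ \mathbb P_S\big(E,\ g\text{ fits }S,\ (S,g)\in\mathcal B\big).$$
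A fixed $g$ fits $S$ with probability $(1-\mathcal L_{\mathcal D}(g))^N$. For $\mathcal B=\{1-\mathcal L_{\mathcal D}(h)<2^{-\kappa-2\delta}\}$, the right side is therefore at most $2^{-\delta N}$. This proves the first claim.

Under independent noise, condition on which labels are flipped. A fixed $g$ with $\operatorname{err}(g)=q$ then fits $S$ with probability
$$q^{\hat\varepsilon N}(1-q)^{(1-\hat\varepsilon)N}=2^{-N(H(\hat\varepsilon)+\mathrm{KL}(\hat\varepsilon\|q))}.$$
For $\mathcal B=\{\mathrm{KL}(\hat\varepsilon\|\operatorname{err}(h))>3\delta\}$, the bound is again $2^{-\delta N}$. Pinsker's inequality gives the second claim. ∎

### C.2 Proof of Theorem 4.5

**Lemma C.2** (Compression with random weights). *Take $N$ distinct points of $\{0,1\}^D$ whose Hamming weights lie in an interval of length $\Delta$. Consider a layer of $D'=\lceil56(\Delta+\sqrt D)\ln N\rceil$ neurons with uniformly random binary weights. With probability at least $1-3/N$, there are biases and scales for which the images are distinct and have Hamming weights in an interval of length $\Delta'=2\sqrt{D'\ln N}$.*

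*Proof.* Let $J$ be an interval of length $\Delta/2+4\sqrt D$ containing $|\mathbf x|/2\pm2\sqrt D$ for all the points $\mathbf x$. Choose each threshold uniformly among the at most $5(\Delta+\sqrt D)$ integers of $J\cap[1,D]$. Complement each neuron independently with probability $1/2$.

Fix $\mathbf x\ne\mathbf x'$. We have $\mathbf w\cdot\mathbf x\ne\mathbf w\cdot\mathbf x'$ with probability at least $1/2$. By Chebyshev's inequality, each of these two values lies outside $J$ with probability at most $1/16$. So with probability at least $3/8$, they are distinct and both lie in $J$. A threshold equal to the larger value then separates the points.

Each neuron thus separates them with probability at least $1/(14(\Delta+\sqrt D))$. Some pair is left unseparated by the layer with probability at most $N^2\cdot N^{-4}$.

The random complements make each image uniform on $\{0,1\}^{D'}$. By Hoeffding's inequality, all images have weight within $\sqrt{D'\ln N}$ of $D'/2$, except with probability $2/N$. The random biases and scales therefore succeed with probability at least $1-3/N$, and suitable ones exist with at least that probability over the weights. ∎

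Fix a sample with distinct inputs. Apply the lemma three times, starting from $D=\Delta=d$. The resulting widths are
$$D_1=O(d\log N),\qquad D_2=O(d^{1/2}\log^2N),\qquad D_3=O(d^{1/4}\log^{5/2}N).$$
Reserve these numbers of neurons in the first three layers of the student. With prior probability at least $1/2$, the weights among them and from the input admit biases and scales that make the three layers injective on the sample. Condition on such weights.

Apply the memorization theorem to the compressed inputs, with labels $y\oplus h^\star(\mathbf x)$. Since $d\le N$, we have $D_3^2\log N=o(N)$. The memorizing network therefore has $NH(\hat\varepsilon)+o(N)$ weights and width $N^{3/4}\operatorname{polylog}N$.

Take the XOR of this 17-layer network with the teacher, and prolong it to depth $L$. For large $c$, the result fits inside the student. Give every other neuron zero scale and zero bias. Such a neuron outputs zero, so the weights entering and leaving it are irrelevant.

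Apart from the compression weights, on which we have conditioned, the number of weights that must take prescribed values is at most
$$NH(\hat\varepsilon)+o(N)+O\big(n^\star(d\log N+n^\star+N^{3/4}\operatorname{polylog}N)\big)=NH(\hat\varepsilon)+o(N).$$
Every neuron must also have a prescribed scale and bias, out of at most $6N$ possibilities. All these parameters are uniform and independent of the compression weights. The prior probability $p_S$ of interpolation thus satisfies
$$p_S\ge\tfrac12\,2^{-NH(\hat\varepsilon)-o(N)}\,(6N)^{-n(\underline d)}=2^{-NH(\hat\varepsilon)-o(N)}.$$
The posterior is at most the prior divided by $p_S$. Lemma C.1 with $\kappa=H(\varepsilon^\star)$ gives (2). ∎

### C.3 Proof of Proposition 4.4

Compress the inputs with a sign matrix. With signed weights this takes one layer and $O(d^{3/2}\log N)$ weights. With binary weights, first compute $(\mathbf x,\mathbf 1-\mathbf x)$, at the cost of one more layer and $2d^2$ weights. Then memorize the flips and take the XOR with the teacher. In the stated ranges of $N$, this shows that w.h.p. a min-size interpolator has at most $W=NH(\varepsilon^\star)+o(N)$ weights, for a deterministic $W$.

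We count such networks as in Lemma F.1 of [1]. There are at most $W^L$ choices of widths. In layer $l$, only $O(d_{l-1})$ combinations of scale and bias need be considered. After sorting the neurons, their scales and biases can be specified with
$$O(\min\{d_l,d_{l-1}\}\log W)=O(\sqrt W\log W)$$
bits. Hence these networks compute at most $|\mathcal Q|^W2^{o(N)}$ functions, where $|\mathcal Q|=2$ in the binary case. Apply Lemma C.1 with the uniform distribution on these functions and $\kappa=H(\varepsilon^\star)\log|\mathcal Q|$. ∎
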